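# CONDITIONS FOR THE CONVERGENCE OF ALL STEP FUNCTION EQUILIBRIA TO PURE SUPPLY FUNCTION EQUILIBRIA IN AN ELECTRICITY MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the price randomness caused by undercutting disappears from a uniform price electricity market as the steps in the offers become small. We assume commonly known, continuously differentiable convex costs, a price cap, and an additive demand shock whose density is positive and continuously differentiable over the whole range of the market. In two cases we prove that all mixed ε-equilibria approach pure supply function equilibria as the steps and ε shrink, whatever rule is used to share dispatch. The first case has two possibly asymmetric generators, no contracts, inelastic demand, and a log-concave density. Here the limit is unique and does not depend on the density. The second allows any number of generators, hedging contracts, and elastic demand, under an explicit bound on the oscillation of the logarithmic derivative of the density. In both cases every supply function equilibrium is also a limit of pure ε-equilibria in step functions. Some condition on the shape of the density is necessary: we construct a smooth density for which exact equilibria retain a fixed amount of price randomness with arbitrarily small steps.

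**Key words.** electricity markets, supply function equilibrium, step function offers, ε-equilibrium, mixed strategies, market distribution function

**AMS subject classifications.** 91A10, 91B26, 49K30

## 1. Introduction.

In a wholesale electricity pool, generators submit offer curves before demand is known, and all dispatched power is paid the clearing price. The standard model of this competition is the supply function equilibrium (SFE) of Klemperer and Meyer [11], which Green and Newbery [7] applied to electricity. In that model each generator chooses a deterministic curve, so the price is a function of demand.

Actual offers are usually step functions, and a step at a known price invites undercutting. Von der Fehr and Harbord [15] showed that, when capacity is offered in indivisible units, generators may have to randomize. The price is then random even at a given level of demand. The usual defense of the SFE model is a conjecture, attributed to Newbery [12], that this randomness vanishes as the number of steps grows.

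Anderson and Xu [6] analyzed undercutting for a single generator, using the market distribution function of Anderson and Philpott [5]. They showed that a generator can approach the profit it would earn under its most favorable sharing rule, by undercutting its rivals or, if it holds contracts, by overcutting them. They closed by asking about ε-equilibria in step functions, and pointed out that there would be many of these, with a resulting problem of coordination. Both questions lead us to look at the whole set of equilibria. Must every equilibrium of a market with fine steps, pure or mixed, exact or approximate, be close to a deterministic SFE?

The closest earlier work deals with particular classes of equilibria. Holmberg, Newbery, and Ralph [9] restrict prices to a grid, which removes arbitrarily small undercuts, and give conditions under which pure equilibria converge to a continuous SFE. Anderson and Holmberg [2] allow continuous prices. For symmetric suppliers with private costs and sufficiently evenly distributed demand, they find an explicit equilibrium and show that it approaches the SFE as the units and the cost uncertainty shrink. Kastl [10] shows, in a model with private values, that equilibria with restricted bids converge to an equilibrium of the unrestricted auction. With commonly known costs a statement of that kind leaves our question open, because the limit may itself be mixed. Mixed equilibria in unrestricted offers do occur in discriminatory auctions [3]. For uniform price auctions, the existence and uniqueness results of Holmberg [8], Anderson and Hu [4], and Anderson [1] concern pure strategies.

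We show that the answer depends on the distribution of demand. Throughout, costs are convex and commonly known, there is a price cap, and the demand shock has a positive, continuously differentiable density over the whole range of the market. For two uncontracted generators facing inelastic demand, the answer is yes whenever the density is log-concave. The generators may differ in costs and capacities, and the density may be a truncated normal with arbitrarily small variance. For any number of generators, with contracts and elastic demand, the answer is yes when the logarithm of the density is close enough to affine. For general smooth densities the answer is no, even with two identical generators and zero costs.

The paper is arranged as follows. We first show that limits of step function equilibria are mixed equilibria of the unrestricted game (section 2). The main work is to prove that in our two cases these limits are pure (section 3). The convergence theorem follows (section 4). We then construct the example in which randomness persists (section 5).

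## 2. The model and preliminary results.

### 2.1. Offers and sharing rules.

There are $n\ge2$ generators, and prices lie in $[0,p_M]$. Generator $i$ has capacity $k_i>0$, cost $C_i$, and a contract for a quantity $Q_i\in[0,k_i]$. Apart from a constant, its profit when dispatched $q$ at price $p$ is
$$R_i(q,p)=p(q-Q_i)-C_i(q).$$
Demand is $D(p)+\xi$, and we write $K=\sum_i k_i$. The following assumption holds throughout.

*Assumption* 2.1. Each $C_i$ is convex and continuously differentiable, with $C_i(0)=0$, and $c_i=C_i'$ takes values in $[0,p_M)$. The function $D$ is continuous and nonincreasing. The shock $\xi$ is distributed on $\Xi=[-D(0),K-D(p_M)]$ with a positive, continuously differentiable density $f$.

Shocks outside $\Xi$ would give profits that do not depend on the offers, so $f$ may be the truncation of a density with larger support. We write $F$ for the distribution function, $f_-$ and $f_+$ for the minimum and maximum of $f$, and $\ell=f'/f$.

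An *offer* of generator $i$ is a nondecreasing right-continuous function $S:[0,p_M]\to[0,k_i]$ with $S(p_M)=k_i$. We set $S(0-)=0$ and $D(0-)=D(0)$. A jump of $S$ is called a *tranche*. The price asked for quantity $q$ is $b(q)=\min\{p:S(p)\ge q\}$. The set $\Lambda_i$ of offers is compact and metrizable under weak convergence. If $S^N\to S$ and $p^N\to p$, then
$$S(p-)\le\liminf S^N(p^N-)\le\limsup S^N(p^N)\le S(p).\tag{2.1}$$

A *clearing outcome* is a price $p$ together with quantities $q_i\in[S_i(p-),S_i(p)]$ whose sum is $D(p)+\xi$. With $X=\sum_jS_j-D$, the clearing prices are those for which $X(p-)\le\xi\le X(p)$. The price is unique for all but countably many $\xi$. A *sharing rule* $\mathcal L$ is any measurable choice of a clearing outcome. We fix a rule $\mathcal L^0$ that maximizes total profit. At a given price this means sharing dispatch at least cost.

A profile $\sigma$ of mixed strategies consists of distributions on the $\Lambda_i$, sampled independently of each other and of $\xi$. We write $u_i(\sigma,\mathcal L)$ for expected profit.

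**DEFINITION 2.2.** *A* format *specifies a Borel set $\Lambda_i^N\subseteq\Lambda_i$ of permitted offers for each generator. A sequence of formats* becomes fine *if every offer is a limit of permitted offers. An* ε-equilibrium *is a mixed profile of permitted offers at which no generator can gain more than ε by using another permitted offer. A* mixed SFE *is an exact equilibrium under $\mathcal L^0$ when all offers are permitted. It is a* pure SFE *if no generator randomizes.*

This covers indivisible units offered at freely chosen prices, a bound on the number of steps, a price grid, and combinations of these restrictions refined at any relative speeds.

### 2.2. Undercutting and overcutting.

Fix a generator $i$ and the strategies $\sigma_{-i}$ of its rivals, and drop the subscript $i$ where possible. Let
$$Y(p)=\sum_{j\ne i}S_j(p)-D(p),\qquad \psi(q,p)=\mathbb E\,F(q+Y(p)).$$
Away from its discontinuities, $\psi$ is the market distribution function of [5]. At any clearing outcome,
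$$R(q_i,p)=\int_0^{q_i}(b(q)-c(q))\,dq+\int_0^p(S(r)-Q)\,dr.$$
Hence the expected profit from the offer $S$ is
$$\int_0^k(b(q)-c(q))\,\theta(q)\,dq+\int_0^{p_M}(S(p)-Q)\bigl(1-\psi(S(p),p)\bigr)\,dp,\tag{2.2}$$
where $\theta(q)=\Pr(q_i>q)$. The clearing conditions give
$$\xi>q+Y(b(q))\Rightarrow q_i\ge q,\qquad \xi<q+Y(b(q)-)\Rightarrow q_i\le q.\tag{2.3}$$
So for almost every $q$, $\theta(q)$ lies between $1-\psi(q,b(q))$ and $1-\psi(q,b(q)-)$. Define $u_i^+$ by using in (2.2), for each $q$, whichever of these two values gives the larger profit. Define $u_i^-$ by using the other. Both extend to mixed strategies by taking expectations. Part (iii) of the next lemma is a version of the construction in [6, section 4].

**LEMMA 2.3.** (i) *For every sharing rule, $u_i^-\le u_i\le u_i^+$.*

(ii) *As functions of the mixed profile, $u_i^+$ is upper semicontinuous and $u_i^-$ is lower semicontinuous.*

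(iii) *Let $S^t$ be the offer with prices $b^t=(1-t)b+tc$. Then $u_i^-(S^t,\sigma_{-i})\to u_i^+(S,\sigma_{-i})$ as $t\downarrow0$.*

*Proof.* Part (i) follows from the definitions. When offers converge, $S(p)$ and $b(q)$ converge almost everywhere. So (2.1) and Fatou's lemma give (ii) for pure profiles, and the portmanteau theorem extends it to mixed profiles.

For (iii), note that $b^t$ is nondecreasing. If $b(q)>c(q)$, then $b^t(q)$ approaches $b(q)$ strictly from below, and $\psi(q,b^t(q))\to\psi(q,b(q)-)$. If $b(q)<c(q)$, it approaches strictly from above, and $\psi(q,b^t(q)-)\to\psi(q,b(q))$. Now apply dominated convergence. ∎

### 2.3. Limits of equilibria.

The argument for the next result, which uses semicontinuity of total profit and a sharing rule chosen for the limit, is of a kind familiar from Simon and Zame [14] and Reny [13].

**THEOREM 2.4.** *Suppose that the formats become fine, that $\sigma^N$ is an $\varepsilon_N$-equilibrium under some rule $\mathcal L^N$, that $\varepsilon_N\to0$, and that $\sigma^N\to\sigma$ weakly. Then $\sigma$ is a mixed SFE, and for each $i$,*
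$$\lim_N u_i(\sigma^N,\mathcal L^N)=u_i(\sigma,\mathcal L^0)=u_i^+(\sigma)=\max_{T\in\Lambda_i}u_i^+(T,\sigma_{-i}).\tag{2.4}$$

*Proof.* Let $v_i=\sup_Tu_i^+(T,\sigma_{-i})$. Given $T$, take permitted offers $T^N\to T$. Then
$$u_i(\sigma^N,\mathcal L^N)\ge u_i^-(T^N,\sigma^N_{-i})-\varepsilon_N.$$
Parts (ii) and (iii) of Lemma 2.3 therefore give $\liminf u_i(\sigma^N,\mathcal L^N)\ge v_i$.

By (2.1), a limit of clearing outcomes is a clearing outcome. So the largest total profit over clearing outcomes is upper semicontinuous in the offers, and the same is true of its expectation. Thus
$$\sum_iv_i\le\limsup_N\sum_iu_i(\sigma^N,\mathcal L^N)\le\sum_iu_i(\sigma,\mathcal L^0).$$
Since $u_i(\sigma,\mathcal L^0)\le u_i^+(\sigma)\le v_i$ for each $i$, we obtain (2.4). No deviation earns more than $v_i$, so $\sigma$ is a mixed SFE. ∎

Taking finite formats, and using Nash's theorem and compactness, we see that a mixed SFE exists. Taking a constant sequence, we see that every mixed SFE satisfies the last two equalities of (2.4).

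Call a tranche of generator $i$ at price $p$ *eager* if $c_i(S_i(p-))<p$, and *reluctant* if $c_i(S_i(p))>p$.

**LEMMA 2.5.** *In a mixed SFE, with probability one, no two generators have eager tranches at the same price, and no two have reluctant tranches at the same price.*

*Proof.* For almost every realized profile, $u_i=u_i^+$ for all $i$. Fix such a profile, and suppose that $i$ has an eager tranche at $p$. For almost every $q$ slightly above $S_i(p-)$, $\theta(q)$ equals its upper bound. By (2.3), $q_i>q$ almost surely whenever $\xi>q+Y(p-)$. Hence, for almost every $\xi$ slightly above $X(p-)$,
$$q_i-S_i(p-)\ge\xi-X(p-)>0.$$
The numbers $q_j-S_j(p-)$ are nonnegative and sum to $\xi-X(p-)$, so this cannot hold for two generators. In the same way, a reluctant tranche gives $S_i(p)-q_i\ge X(p)-\xi$ for almost every $\xi$ slightly below $X(p)$, which again cannot hold for two generators. ∎

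### 2.4. Optimal offers.

For each realization of $Y$, carry Lebesgue measure on $(Y(0-),Y(p_M)]$ to the curve $y\mapsto(y,\min\{p:Y(p)\ge y\})$. Let $\mu(dy,dp)$ be the expectation of this measure. It records the prices at which $Y$ increases and the levels $y$ at which it does so. The Stieltjes measure of $\psi(q,\cdot)$ is $\int_y f(q+y)\,\mu(dy,dp)$.

For any nondecreasing $s:[0,p_M]\to[0,k]$, define
$$J(s)=\int\!\!\int_0^{s(p)}(p-c(q))f(q+y)\,dq\,\mu(dy,dp)-\int_0^{p_M}\!\!\int_0^{s(p)}(q-Q)\psi_q(q,p)\,dq\,dp.\tag{2.5}$$
When $\psi$ is smooth, this is the integral of the function $Z=R_q\psi_p-R_p\psi_q$ of [5, 6] over the region to the left of the curve.

Let $m(p)$ be the length of $\{q:c(q)\le p\}$, which is the competitive supply. Let $I(p)$ be the closed interval with end points $Q$ and $m(p)$. We call $s$ *optimal* if it maximizes $J$ over all nondecreasing functions into $[0,k]$ and $s(p)\in I(p)$ for every $p$.

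**LEMMA 2.6.** *Every offer maximizing $u_i^+(\cdot,\sigma_{-i})$ agrees almost everywhere with an optimal function. If $Q=0$, it is itself optimal. The pointwise maximum and minimum of two optimal functions are optimal.*

*Proof.* In (2.2) write
$$(S-Q)(1-\psi(S,p))=-Q(1-\psi(0,p))+\int_0^S\bigl[1-\psi-(q-Q)\psi_q\bigr]dq.$$
For fixed $q$, integration by parts gives
$$(b-c)(1-\psi(q,b-))+\int_b^{p_M}(1-\psi)\,dp=(p_M-c)(1-\psi(q,p_M))+\int_{[b,p_M]}(p-c)\,\psi(q,dp).$$
If $\psi(q,b-)$ is replaced by $\psi(q,b)$, the last integral is over $(b,p_M]$. It follows that $u_i^+(S,\sigma_{-i})$ is a constant plus $J(S^*)$, where $S^*(p)$ is the point of $[S(p-),S(p)]$ nearest to $m(p)$. Any nondecreasing $s$ lies between $S(\cdot-)$ and $S$ for some offer $S$, and then $J(s)\le J(S^*)$. So if $S$ maximizes $u_i^+$, then $S^*$ maximizes $J$.

Projecting $s(p)$ onto $I(p)$ preserves monotonicity. The projection removes only quantities with $c(q)>p$ and $q>Q$, and adds only quantities with $c(q)\le p$ and $q<Q$. It therefore does not decrease $J$, and it increases $J$ if it alters $s$ on a set of positive length. This proves the first statement. If $Q=0$, it gives $S\le m$ almost everywhere. Right-continuity and $m(p_M)=k$ then give $S\le m$ everywhere, so $S^*=S$. The last statement follows from $J(s\vee v)+J(s\wedge v)=J(s)+J(v)$. ∎

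## 3. Conditions under which all equilibria are pure.

We consider two conditions on the market.

**(A)** For every $i$, $\ \max\{Q_i,k_i-Q_i\}\cdot(\max_\Xi\ell-\min_\Xi\ell)\le1$.

**(B)** There are two generators, $Q_1=Q_2=0$, $D\equiv0$, and $f$ is log-concave.

Condition (A) holds in every market with a uniform or truncated exponential shock. For any other fixed density it holds when the individual generators are small enough.

### 3.1. An exchange argument.

Let $w$ be a positive continuous function on $[0,k]$. We say that $J$ is *concave on a set $P$ of prices*, with weight $w$, if the following hold for $q\in I(p)$:

- $\varphi=w(q)(p-c(q))f(q+y)$ is nonincreasing in $q$, for $\mu$-almost every $(y,p)$ with $p\in P$;
- $\chi=w(q)(q-Q)\psi_q(q,p)$ is strictly increasing in $q$, for every $p\in P$.

We write $\hat q=\int_0^qdx/w(x)$ and regard $\varphi$ and $\chi$ as functions of $\hat q$.

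**LEMMA 3.1.** *Let $s\le v$ be optimal, let $A$ and $B$ be constants, and put*
$$e=\min\{(\hat v-\hat s)/2,\ (\hat v-A)_+,\ (B-\hat s)_+\}.$$
*Then*
$$\int\!\!\int_0^{e(p)}[\varphi(\hat s+x)-\varphi(\hat v-x)]\,dx\,\mu(dy,dp)+\int\!\!\int_0^{e(p)}[\chi(\hat v-x)-\chi(\hat s+x)]\,dx\,dp\le0.\tag{3.1}$$
*In particular, if $J$ is concave on $P$ and $e$ vanishes outside $P$, then $e=0$ almost everywhere.*

*Proof.* Each of the three functions in the minimum gives a nondecreasing function when added to $\hat s$, and also when subtracted from $\hat v$. Hence $\hat s+e$ and $\hat v-e$ are nondecreasing, and they lie between $\hat s$ and $\hat v$. The left side of (3.1) is the total change in $J$ when they replace $\hat s$ and $\hat v$, so it is not positive. On $P$ the first inner integral is nonnegative, and the second is positive wherever $e>0$. ∎

**THEOREM 3.2.** *Under condition* (A), *every mixed SFE is pure.*

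*Proof.* Put $w(q)=\exp(-(q-Q)\max\ell)$ for $q\ge Q$, and $w(q)=\exp(-(q-Q)\min\ell)$ for $q\le Q$. Let $\Delta=\max\ell-\min\ell$. For every $y$, the logarithmic derivative of $w(q)f(q+y)$ lies in $[-\Delta,0]$ when $q>Q$, and in $[0,\Delta]$ when $q<Q$.

If $m(p)>Q$, then $p-c(q)$ is nonnegative and nonincreasing on $I(p)$. If $m(p)<Q$, then $c(q)-p$ is nonnegative and nondecreasing there. In either case $\varphi$ is nonincreasing. The derivative of $(q-Q)w(q)f(q+y)$ is at least $w(q)f(q+y)(1-|q-Q|\Delta)$, which is positive for $0<q<k$. Taking expectations, $\chi$ is strictly increasing.

So $J$ is concave on $[0,p_M]$. Apply Lemma 3.1 to the minimum and maximum of two optimal functions, with $A=0$ and $B=\hat k$. Then $e=(\hat v-\hat s)/2$, so the two functions agree almost everywhere. By Lemma 2.6, only one offer maximizes $u_i^+(\cdot,\sigma_{-i})$. By (2.4), $\sigma_i$ is concentrated on it. ∎

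### 3.2. The structure of a duopoly equilibrium.

Under (B) we have no global concavity, and we must use the fact that the rival is also optimizing. For the rest of this section assume (B) and fix a mixed SFE. By (2.4) and Lemma 2.6, almost every realized offer is optimal.

Let $M_i(p)=\mathbb E S_i(p)$, and write $M_i(r,t)$, $M_i[r,t]$, and so on for the mass that $dM_i$ gives to an interval. If $j$ is the rival of $i$, the price marginal of the measure $\mu$ in $i$'s problem is $dM_j$.

**LEMMA 3.3.** *Let $S$ be an optimal offer of generator $i$. If $p_1<t\le p_M$ and $0\le a<S(p_1)$, then*
$$a f_-(t-p_1)\le f_+\int_{\{p<t:\,S(p)>a\}}(p-c(a))\,dM_j(p).\tag{3.2}$$
*If $r\le r'<p_1$ and $a=S(r')<S(p_1)$, then*
$$(r-c(a))f_-M_j[r,r']\le af_+(p_1-r).\tag{3.3}$$

*Proof.* For (3.2), subtract $\min\{\lambda,(S(p)-a)_+\}$ from $S(p)$ at prices $p<t$. For small $\lambda>0$, the second term of (2.5) improves by at least $\lambda$ times the left side of (3.2). The first term falls by at most $\lambda$ times the right side.

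For (3.3) we may suppose that $r>c(a)$. Add $\min\{\lambda,(a+\lambda-S(p))_+\}$ at prices $p\ge r$. This equals $\lambda$ on $[r,r']$ and, for small $\lambda$, vanishes from $p_1$ on. The first term of (2.5) rises by at least $\lambda(r-c(a+\lambda))f_-M_j[r,r']$. The second costs at most $\lambda(a+\lambda)f_+(p_1-r)$. Divide by $\lambda$ and let $\lambda\downarrow0$. ∎

**LEMMA 3.4.** *Every tranche of an optimal offer is eager, and $dM_1$ and $dM_2$ have no common atom. They have the same support $[p_0,p_M]$, where $\max_ic_i(0)\le p_0<p_M$, and neither has an atom in $(p_0,p_M)$.*

*Proof.* Suppose that a tranche at $r$ is not eager, and take $a\in(S(r-),S(r))$. Since $S\le m$, we have $r=c(a)<p_M$. With $p_1=r$, (3.2) gives $af_-\le f_+M_j(r,t)$, which fails as $t\downarrow r$. So all tranches are eager. Lemma 2.5 and independence now exclude a common atom.

Next, if $M_j(r,t)=0$, then $M_i(r,t)=0$. Otherwise some optimal offer has $S(r)<a<S(p_1)$ with $p_1<t$, contradicting (3.2).

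Let $p_0$ be the least point in either support. There is no common atom at $p_M$, so $p_0<p_M$. Suppose that some open subinterval of $(p_0,p_M)$ has no mass. Extend it to the left, to obtain an interval $(r,t)$ without mass for which $r$ lies in one of the supports. If $dM_i$ has an atom at $r$, then $M_j[r,t)=0$, and (3.2) fails with $p_1=r$ and $a$ inside a tranche at $r$.

So there is no atom at $r$, and both measures give mass to every interval $(r-\delta,r)$. In particular $c_1(0)<r$. Choose $c_1(0)<r_1<r_2<r$ with $M_2[r_1,r_2]>0$. By (3.3) with $p_1=p_M$, there is an $a_0>0$ such that $S(r_2)\ge a_0$ for every optimal offer of generator 1. For small $\delta$, choose such an offer with $a=S(r-\delta)<S(r)$. Then (3.2) gives
$$a_0f_-(t-r)\le f_+p_MM_2(r-\delta,r],$$
which fails as $\delta\downarrow0$. Thus both supports equal $[p_0,p_M]$, and $S\le m$ gives $c_i(0)\le p_0$.

Finally, suppose that $dM_j$ has an atom at $r\in(p_0,p_M)$. For each small $\delta$, generator $i$ has an optimal offer with $a=S(r)<S(r+\delta)$. By (3.3) with $r'=r$, we have $c(a)\ge r-\gamma\delta$ for a constant $\gamma$. Since $c(0)\le p_0<r$, $a$ is bounded away from zero. Now (3.2), with $p_1=r+\delta$ and $t=r+2\delta$, gives $af_-\le(\gamma+2)f_+M_j(r,r+2\delta)$. This too fails as $\delta\downarrow0$. ∎

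### 3.3. Log-concave densities.

The next lemma is the only place where log-concavity is used. It says that a generator's problem is concave at prices where the rival adds supply only near the top of its range of possible quantities.

**LEMMA 3.5.** *There are constants $\eta,\gamma>0$ with the following property. Let $y_0\in[0,k_j]$. Suppose that $y\ge y_0-\eta$ for $\mu$-almost every $(y,p)$ with $p\in P$, and that $\mathbb E(S_j(p)-y_0)_+\le\eta$ for all $p\in P$. Then $J$ is concave on $P$, with a weight depending only on $y_0$, and $\partial\chi/\partial q\ge\gamma$ there.*

*Proof.* Let $\omega$ be a concave modulus of continuity for $\ell$, and choose $\eta$ with $(f_+/f_-)\omega(\eta)\le1/(4K)$. Put $w(q)=e^{-q/(4K)}/f(q+y_0)$. Since $\ell$ is nonincreasing, $y\ge y_0-\eta$ implies
$$\partial_q\log\bigl(w(q)f(q+y)\bigr)\le\omega(\eta)-\frac1{4K}\le0.$$
So $\varphi$ is nonincreasing on $I(p)=[0,m(p)]$. Also $\ell(q+y)-\ell(q+y_0)\ge-\omega((y-y_0)_+)$ for every $y$. Jensen's inequality therefore gives
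$$\partial_q\log(w\psi_q)\ge-\frac{f_+}{f_-}\omega(\eta)-\frac1{4K}\ge-\frac1{2K}.$$
Hence $\partial_q(qw\psi_q)\ge w\psi_q/2\ge e^{-1/4}f_-/(2f_+)$. ∎

**THEOREM 3.6.** *Under condition* (B), *every mixed SFE is pure.*

*Proof.* Let $G_i$ be the set of optimal offers of generator $i$ that vanish wherever $M_i(p)=0$. This set has probability one and is closed under taking the maximum of two offers. Put $U_i(p)=\sup_{S\in G_i}S(p)$. We use induction on the price to show that an offer which has fallen behind $U_i$ cannot increase again. The induction hypothesis is:

$H_i(t)$: if $S\in G_i$ and $S(p)<U_i(p)$ for some $p<t$, then $S$ is constant on $[p,t)$.

In each use of Lemma 3.1 below, $e$ is right-continuous. So if it vanishes almost everywhere, it vanishes at every price below $p_M$.

*Step* 1: *starting the induction.* There is no common atom, so we may assume that $M_2(p_0)=0$. Choose $t\in(p_0,p_M)$ with $M_2(t)\le\eta$. By Lemma 3.5 with $y_0=0$, generator 1's problem is concave on $[0,t)$. Suppose that $S,S'\in G_1$ and $S(p)<S'(p)$ with $p<t$. Apply Lemma 3.1 with $s=S$, $v=S\vee S'$, $A=0$, and $B=\hat S(t)$. Since $e(p)=0$, we have $S(p)=S(t)$. This proves $H_1(t)$.

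Now choose $t'\in(p_0,t]$ with $M_1(p_0,t']\le\eta$. By $H_1(t)$, an offer in $G_1$ that increases within $(p_0,t')$ has $S(p_0)=U_1(p_0)$. So Lemma 3.5, with $y_0=U_1(p_0)$, shows that generator 2's problem is concave on $(p_0,t')$. Offers in $G_2$ vanish on $[0,p_0]$, and the same use of Lemma 3.1 proves $H_2(t')$.

Let $t^*$ be the supremum of those $t\le p_M$ for which both $H_1(t)$ and $H_2(t)$ hold. Then $t^*>p_0$, and both hold at $t^*$. If $p_0\le r<r'<t^*$, some offer in $G_i$ increases in $(r,r']$, by Lemma 3.4. That offer equals $U_i$ on $[0,r]$. In particular, $U_i$ is strictly increasing on $[p_0,t^*)$.

Put $y_i=U_i(t^*-)$, and fix $r\in(p_0,t^*)$ with $U_i(r)\ge y_i-\eta/2$ for both generators. An offer in $G_j$ that increases within $(r,t^*)$ has $S(r)=U_j(r)$. By Lemma 3.5 with $y_0=y_j$, both generators' problems are concave on $(r,t^*)$.

*Step* 2: *concavity implies the hypothesis.* Suppose that generator $i$'s problem is concave on $(r,t)$, where $t^*\le t\le p_M$. We claim that
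$$S\in G_i,\quad p<t,\quad S(p)<U_i(p)\quad\Longrightarrow\quad S(p)=S(t).\tag{3.4}$$
By $H_i(t^*)$ it suffices to consider $p>r$. Choose $S'\in G_i$ with $S'(p)>S(p)$. Choose $V\in G_i$ equal to $U_i$ on $[0,r']$, where $r<r'<\min\{p,t^*\}$. Apply Lemma 3.1 with
$$s=S,\qquad v=S\vee S'\vee V,\qquad A=\hat v(r),\qquad B=\hat S(t).$$
Then $e$ vanishes outside $(r,t)$, so $e(p)=0$. But $v(p)>S(p)$ and $v(p)\ge U_i(r')>v(r)$. So the third term in the definition of $e(p)$ vanishes, which is (3.4).

*Step* 3: *offers that are well behind stay put.* Suppose that $t^*<p_M$. We claim that, for some $\delta>0$, every $S\in G_i$ with $a=S(r)<U_i(r)-\eta/2$ is constant on $[r,t^*+\delta]$.

Fix $r<r_1<r_2<t^*$ and an offer $V\in G_i$ equal to $U_i$ on $[0,r_2]$. We know that $S=a$ on $[r,t^*)$. Suppose that $S(t^*+\delta)>a$. Use (3.1) with
$$s=S,\qquad v=S\vee V,\qquad A=\hat v(r),\qquad B=\hat a+\lambda.$$
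For small $\lambda>0$, $e$ vanishes outside $(r,t^*+\delta)$, is at most $\lambda$, and equals $\lambda$ on $[r_1,r_2]$.

On $(r,t^*)$ both integrands in (3.1) are nonnegative. On $[r_1,r_2]$ the two quantities at which $\chi$ is evaluated differ by at least $\eta/4$, if $\lambda$ is small. On $[t^*,t^*+\delta]$ the integrands are bounded in absolute value by a constant $\Gamma$ independent of $S$ and $\delta$. Dividing (3.1) by $\lambda$ gives
$$\gamma\eta(r_2-r_1)/4\le\Gamma\bigl(\delta+M_j[t^*,t^*+\delta]\bigr).$$
There is no atom at $t^*$, so this fails for small $\delta$, uniformly in $S$. The claim follows.

*Step* 4: *conclusion.* Still supposing that $t^*<p_M$, take $\delta$ so that Step 3 holds and $M_j[t^*,t^*+\delta]\le\eta$, for both generators. An offer in $G_j$ that increases within $(r,t^*+\delta)$ has $S(r)\ge y_j-\eta$. Since $S_j(t^*-)\le y_j$, we also have $\mathbb E(S_j(p)-y_j)_+\le\eta$ on that interval. By Lemma 3.5 both problems are concave on $(r,t^*+\delta)$. Then (3.4) gives $H_1(t^*+\delta)$ and $H_2(t^*+\delta)$, a contradiction.

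So $t^*=p_M$, and (3.4) holds with $t=p_M$. If $S(p)<U_i(p)$, it gives $S(p)=k_i$, which is impossible. Every offer in $G_i$ therefore equals $U_i$. ∎

It remains to show uniqueness. The differential equations below are those of Klemperer and Meyer [11], and the use of the price cap to select a solution is due to Holmberg [8]. We give the argument because we have not assumed that offers are piecewise smooth.

**THEOREM 3.7.** *Under condition* (B), *there is exactly one mixed SFE. It is pure, it is the same for every density allowed by* (B), *and it is an equilibrium under every sharing rule.*

*Proof.* A mixed SFE exists and is pure. By Lemma 3.4, each $S_i$ vanishes below $p_0$ and is continuous and strictly increasing on $[p_0,p_M)$. The two offers have no common jump, so $u_i^-=u_i^+$ at this profile. This proves the statement about sharing rules.

Let $p_0<r<t<p_M$. We may add $\min\{\lambda,(S_i(t)-S_i(p))_+\}$ to $S_i$ at prices $p\ge r$. We may also subtract $\min\{\lambda,(S_i(p)-S_i(r))_+\}$ at prices $p<t$. Letting $\lambda\downarrow0$ in both perturbations gives
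$$\int_r^tf(S_1+S_2)\bigl[(p-c_i(S_i))\,dS_j-S_i\,dp\bigr]=0.$$
So $(p-c_i(S_i))\,dS_j=S_i\,dp$. If $c_i(S_i(r))=r$, this would give $0<S_i(r)\le S_j(t)-S_j(r)$ for all $t\in(r,p_M)$, contrary to continuity. Thus the denominators are positive in
$$S_j'(p)=\frac{S_i(p)}{p-c_i(S_i(p))},\qquad p_0<p<p_M.\tag{3.5}$$

Label the generators so that $c_1(0)\le c_2(0)$. Suppose that $p_0>c_2(0)$. One offer vanishes at $p_0$, and (3.3) with $r=r'=p_0$ and $a=0$ shows that the other does too. Gronwall's inequality applied to (3.5) then makes both vanish just above $p_0$, a contradiction. So $p_0=c_2(0)$. Since tranches are eager and there is no common jump at $p_M$,
$$S_2(p_0)=0,\qquad (k_1-S_1(p_M-))(k_2-S_2(p_M-))=0.\tag{3.6}$$

Let $S$ and $\tilde S$ be equilibria, possibly for different densities, and put $d_i=S_i-\tilde S_i$. The right side of (3.5) is strictly increasing in $S_i$. Hence $(d_1d_2)'=d_1d_2'+d_2d_1'\ge0$, with equality only where $d_1=d_2=0$. But (3.6) shows that $d_1d_2$ is zero at $p_0$ and nonpositive at $p_M-$. Therefore $S=\tilde S$. ∎

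## 4. Convergence of step function equilibria.

We can now prove the main result.

**THEOREM 4.1.** *Suppose that Assumption* 2.1 *and one of conditions* (A) *and* (B) *hold, and that the formats become fine.*

(i) *Let $\sigma^N$ be any mixed $\varepsilon_N$-equilibria, under any sharing rules, with $\varepsilon_N\to0$. Every subsequence has a further subsequence along which the offers converge in probability to a pure SFE. Along it the clearing price converges in probability, and the expected profits converge, to those of that SFE. Under* (B) *the whole sequence converges to the equilibrium of Theorem* 3.7.

(ii) *For the whole sequence in* (i), *the clearing price $p^N$ satisfies $\mathbb E\,\mathrm{Var}(p^N\mid\xi)\to0$.*

(iii) *A pure SFE exists, and every pure SFE is a limit of permitted pure profiles that are $\varepsilon_N$-equilibria with $\varepsilon_N\to0$. This holds for every sharing rule, even if deviations to arbitrary offers are allowed. If the format consists of units of size at most $h_N\to0$, offered at freely chosen prices, we can take $\varepsilon_N=O(h_N)$.*

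*Proof.* By compactness and Theorem 2.4, every subsequence has a further subsequence converging weakly to a mixed SFE, with convergence of expected profits. By Theorem 3.2 or 3.7 the limit is a single profile $S$, so the convergence is in probability. By (2.1), the clearing price converges in probability at each $\xi$ for which $S$ has a unique clearing price. This proves (i), and (ii) follows by bounded convergence.

For (iii), existence follows because a mixed SFE exists and is pure. For a pure profile $S$, let
$$g_i(S)=\max_{T\in\Lambda_i}u_i^+(T,S_{-i})-u_i^-(S).$$
This bounds the gain from any deviation under any sharing rule. It is upper semicontinuous, by Lemma 2.3 and compactness of $\Lambda_i$.

Let $S$ be a pure SFE, and let $S^t$ be the profile in which every generator uses the prices $b_j^t=(1-t)b_j+tc_j$. We claim that $\liminf_{t\downarrow0} u_i^-(S^t)\ge u_i^+(S)$. Consider a quantity $q$ with $p=b_i(q)>c_i(q)$. We need
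$$\limsup_{t\downarrow0}S_j^t(b_i^t(q))\le S_j(p-)\qquad(j\ne i).\tag{4.1}$$
If $j$ has no tranche at $p$, this follows from (2.1). Otherwise, apart from countably many $q$, generator $i$ has an eager tranche at $p$. By Lemma 2.5, $c_j\ge p$ on the tranche of $j$, and so $b_j^t\ge p>b_i^t(q)$ there. Each quantity with $b_j>p$ also has $b_j^t>p$ for small $t$. This proves (4.1).

When $b_i(q)<c_i(q)$, the statement of Lemma 2.5 about reluctant tranches gives $\liminf S_j^t(b_i^t(q)-)\ge S_j(p)$ in the same way. The claim now follows from (2.2) and Fatou's lemma.

By (2.4) and upper semicontinuity, $g_i(S^t)\to0$. Approximating each $S^t$ by permitted profiles and taking a diagonal sequence gives the required $\varepsilon_N$-equilibria.

For the rate, round each $S_j^t(p)$ down to a boundary between units. Rounding the rivals' offers changes $\psi$ by at most $nf_+h_N$, and so changes $u_i^\pm$ by $O(h_N)$, by (2.2). The calculation in Lemma 2.6 expresses $u_i^-$ as a constant plus the integrals in (2.5), taken over the set where $b(q)<p$ or $b(q)=p<c(q)$. Rounding generator $i$'s own offer changes this set by a length $O(h_N)$ at each price. So $g_i$ changes by $O(h_N)$, uniformly in $t$. It remains to choose $t\le h_N$ with $\max_ig_i(S^t)\le h_N$. ∎

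## 5. An example.

We now show that log-concavity cannot simply be removed from (B). Take two generators with capacity 2, zero costs, and no contracts, and let $D\equiv0$ and $p_M=1$. For any density, $S_1(p)=S_2(p)=2p$ is a pure SFE, since against this offer $Z=f(q+2p)(2p-q)$.

**THEOREM 5.1.** *There are a positive $C^\infty$ density on $[0,4]$ and a quantity $L_1$ with the following property. Divide both capacities in the same way into sufficiently small units, with $L_1$ as a division point, and let prices be chosen freely. Then, under every sharing rule, there is an exact symmetric equilibrium in which each generator offers all its capacity above $1.1$ at a single random price. The logarithm of this price has density between $1$ and $2$ on its support, which is an interval ending at $0$.*

When $\xi>3.1$, the clearing price is the larger of these two independent prices. Its variance therefore stays bounded away from zero as the units shrink. By Theorem 2.4, this market also has a mixed SFE that is not pure.

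*Proof.* *Step* 1: *the density.* Let $\delta>0$ be small. We ignore the normalizing constant, which does not affect equilibria. Put
$$f(x)=\begin{cases}3/8,&0\le x\le2-2\delta,\\ (x-1)^{-3},&2+4\delta\le x\le3-\delta,\\ (x-2)^{-3},&3+2\delta\le x\le4.\end{cases}$$
Inside the two gaps place the linear ramps
$$f(2+2\delta z)=\tfrac12+\tfrac z3,\qquad f(3+\delta z)=\tfrac16+\tfrac z3,\qquad-\tfrac1{10}\le z\le\tfrac{11}{10}.$$
Complete $f$ smoothly, with values in $[\frac18,1]$. Within each gap, keep it no higher than the foot of the ramp on the left, and no lower than the top of the ramp on the right. All units will have size at most $\delta^2$. In Steps 2 to 4 the constants in $O(\cdot)$ are absolute.

*Step* 2: *the form of the strategy.* We will choose nondecreasing Lipschitz functions $\tau(p)$ and $L(p)$, vanishing at $0$, with $\tau(1)=1$. A generator draws independent uniform variables $T$ and $T'$ on $(0,1)$. If $\tau(p)\ge T$, it supplies 2 at price $p$. Otherwise, with $[x,x']$ the unit containing $L(p)$, it supplies $x'$ if $(L(p)-x)/(x'-x)\ge T'$, and $x$ if not.

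Let $\tilde L$ be the random variable on $\{x,x'\}$ with mean $L$, and put
$$\alpha(q)=F(q+2)-\mathbb EF(q+\tilde L),\qquad\beta(q)=\frac{F(q+x')-F(q+x)}{x'-x},$$
$$\rho(q)=(1-\tau)\,\mathbb Ef(q+\tilde L)+\tau f(q+2).$$
The rival's market distribution function is continuous, so the sharing rule does not matter. Its profit is a constant plus $\int_0^1\int_0^{S(p)}Z\,dq\,dp$, where
$$Z=p\bigl(\tau'\alpha+(1-\tau)L'\beta\bigr)-q\rho.$$
It suffices to arrange that, at almost every price, the quantities used maximize $V(a)=\int_0^aZ\,dq$ over the division points $a$.

Where $\tau'>0$, write $\kappa=p\tau'$ and $\lambda=(1-\tau)\,dL/d\tau$, so that $Z=\kappa(\alpha+\lambda\beta)-q\rho$. Let $\langle\cdot\rangle$ denote the average over $[x,x']$, and $[\,\cdot\,]$ the integral over $[x,2]$. If $\kappa$ is chosen so that $[Z]=0$, then
$$([\alpha]+\lambda[\beta])\,\langle Z\rangle=\lambda\mathcal D-\mathcal N,\tag{5.1}$$
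where
$$\mathcal N=\langle q\rho\rangle[\alpha]-\langle\alpha\rangle[q\rho],\qquad\mathcal D=\langle\beta\rangle[q\rho]-\langle q\rho\rangle[\beta].$$

Write $L=1+\delta z$, with $-\frac1{20}\le z\le\frac{21}{20}$. Direct integration gives $\alpha=\frac38+O(\delta)$ on $[1,2]$. On $[0,1]$, by concavity of the integral in $q$,
$$\alpha(q)=\tfrac38(1-q)+\int_1^{1+q}y^{-3}dy+O(\delta)\ge\tfrac38-O(\delta).$$
Up to $O(\delta)$ we have
$$\langle\alpha\rangle=[\alpha]=[\beta]=\tfrac38,\quad[q\rho]=\tfrac12,\quad\langle\beta\rangle=\tfrac12+\tfrac z3,\quad\langle q\rho\rangle=\tfrac12+\tfrac{z-\tau}3.$$
Hence
$$\mathcal N=\tfrac18(z-\tau)+O(\delta),\qquad\mathcal D=\tfrac1{16}+\tfrac z{24}+\tfrac\tau8+O(\delta)\in[\tfrac1{20},\tfrac14].\tag{5.2}$$
Since $\mathcal N$ is affine in $\tau$, we also have $\partial\mathcal N/\partial\tau<0$.

*Step* 3: *the sign of $Z$.* Suppose that $z-\tau$ and $\lambda$ are $O(\delta)$. Then $\kappa=\frac43+O(\delta)$ and $Z=\frac43\alpha-q\rho+O(\delta)$. Note that $(1-\tau)(\frac12+\frac\tau3)+\tau(\frac16+\frac\tau3)=\frac12$. We consider five ranges of $q$.

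(a) For $q\le L-\delta/20$ we have, up to $O(\delta)$,
$$f(q+\tilde L)\le\tfrac12+\tfrac\tau3-\tfrac1{120},\qquad qf(q+2)\le\tfrac16+\tfrac\tau3-\tfrac1{60}.$$
The second bound uses $q(1+q)^{-3}\le\frac4{27}<\frac3{20}$. So $Z\ge\frac1{120}-O(\delta)$.

(b) For $|q-L|\le\delta/20$, both arguments of $f$ in $\rho$ lie on the ramps. Thus $\rho'\ge1/(6\delta)$, while $\alpha'$ and $\lambda\beta'$ are $O(1)$. So $Z$ is strictly decreasing.

(c) For $L+\delta/20\le q\le1+5\delta$, the ramps give $\rho\ge\frac12+\frac1{120}-O(\delta)$. So $Z<0$.

(d) For $1+5\delta\le q\le2-3\delta$, we have $Z=\frac12-q^{-2}+O(\delta)$.

(e) For $q\ge2-3\delta$, we have $f(q+\tilde L)\le\frac16+\frac\tau3+O(\delta)$. Therefore
$$q\rho\le2\bigl[(1-\tau)(\tfrac16+\tfrac\tau3)+\tfrac\tau8\bigr]+O(\delta)\le\tfrac{59}{128}+O(\delta),$$
and $Z>0$.

So $V$ rises to a single peak near $L$, falls until $\sqrt2-O(\delta)$, and rises from $\sqrt2+O(\delta)$ to 2. Near $\sqrt2$ it is below $V(2)$ by a fixed amount.

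*Step* 4: *the path for $\tau>0$.* At $\tau=1$, evaluate $\mathcal N$ with $x=x'=L$, replacing averages by values at $L$. By (5.2) and continuity, it has a zero $L_1$ with $z=1+O(\delta)$. This is the division point in the theorem. At $(L,\tau)=(L_1,1)$, with $\lambda=0$ and $\int_L^2Z\,dq=0$, we have $Z(L_1)=0$.

More generally, let $L$ be a division point, let $\lambda=0$, and choose $\kappa$ so that $\int_L^2Z\,dq=0$. Then $\langle Z\rangle$ has the sign of $-\mathcal N$ on each of the two adjacent units. For the upper unit this is (5.1). For the lower unit it holds because $\mathcal N$ is unchanged when the integrals start at $x'$ instead of $x$. By (b), at $(L_1,1)$ we therefore have $\mathcal N<0$ on the lower unit and $\mathcal N>0$ on the upper one.

Starting from $(L_1,1)$, let $\tau$ decrease to zero. At a division point, hold $L$ fixed while $\mathcal N<0$ on the unit below. Once this fails, move down through that unit according to
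$$(1-\tau)\,\frac{dL}{d\tau}=\frac{\mathcal N}{\mathcal D},$$
until the next division point is reached. The first wait has positive length, so the equation is never singular. There are finitely many phases.

Since $\partial\mathcal N/\partial\tau<0$, and $dL/d\tau=0$ where $\mathcal N=0$, we keep $\mathcal N\ge0$ while moving. We also keep $\mathcal N\ge0$ on the upper unit while waiting. So $L$ is monotonic, and $z-\tau\ge-O(\delta)$. If $z-\tau$ reaches a large enough multiple of $\delta$, then (5.2) shows that $L$ is moving with $dz/d\tau>1$. In that case $z-\tau$ falls as $\tau$ falls. Thus $z-\tau=O(\delta)$ and $\lambda=O(\delta)$ throughout, and Step 3 applies.

While moving, (5.1) gives $V(x)=V(x')=V(2)$. While waiting, $V(L)=V(2)$, and $V$ is no larger at the two neighboring division points. By Step 3, in both cases the quantities used maximize $V$ over the division points. We recover prices from $d\tau/d\log p=\kappa$, with $p=1$ at $\tau=1$. Since $\kappa=\frac43+O(\delta)$, the random price has the stated distribution.

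*Step* 5: *lower prices.* Below the price at which $\tau$ reaches zero, keep $\tau=0$ and let $L$ fall according to $pL'=\langle q\rho\rangle/\langle\beta\rangle$. Then $\langle Z\rangle=0$. Now fix $\delta$. Both $\rho$ and $\beta$ are averages of $f(q+y)$ over $y\in[x,x']$, so $(\log(\rho/\beta))'$ tends uniformly to zero with the unit size. For small units $q\rho/\beta$ is therefore strictly increasing. So $Z$ changes sign once, inside $[x,x']$, and $x$ and $x'$ maximize $V$ over the division points.

The function $L$ reaches zero at a positive price. Below that price $Z=-q\rho\le0$, and it is optimal to supply nothing. ∎

## 6. Discussion.

Under either of our conditions, Theorem 4.1 answers the question about ε-equilibria raised in [6]. Pure ε-equilibria in step functions exist for every $\varepsilon>0$ once the steps are fine enough. Under (B) their multiplicity does little harm, since for small ε and fine steps they all lie near one SFE. In particular, if generators revise their offers only for a gain of more than ε, any point at which the revisions stop is near that equilibrium. We have not shown that the revisions must stop. Nor do we claim that exact equilibria exist for every format and sharing rule, although they do for finite formats.

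The example shows that convergence depends on the shape of the demand distribution, and not only on the size of the steps. A generator may choose to price nearly half its capacity as one block even when it is free to divide it finely. Allowing more steps then does not remove this equilibrium.

Our results leave open the case of a general log-concave density with three or more generators. The proof of Theorem 3.6 relies on the rival adding supply only near the top of its range. With several rivals, one may add supply while another lags, so their total need not have this property. We have also assumed that costs are commonly known and that demand can reach total capacity. The second assumption supplies the boundary condition at the price cap in (3.6), and without it one should expect many supply function equilibria.
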